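\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,bm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newdefinition{rmk}{Remark}
\newenvironment{prf}[1]{\par\medskip\noindent{\sc Proof of #1.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\RP}{{\rm P}}
\newcommand{\RE}{{\rm E}}
\newcommand{\sign}{{\rm sign}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bgg}{\bm{\gamma}}
\newcommand{\bbe}{\bm{\beta}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\wbt}{\widehat{\bm{\theta}}}
\newcommand{\bW}{\bm{W}}
\newcommand{\en}{\epsilon_n}

\begin{document}
\begin{frontmatter}

\title{Minimax componentwise estimation and structure identification
for varying coefficient Cox models without sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Cox models with $p$ time-varying coefficients, where $\log p$ may be
proportional to the sample size $n$. For twice differentiable coefficients,
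the oracle inequality of Honda and Yabe bounds the componentwise errors of the
group Lasso by $s_0n^{-2/5}\ell^{1/2}$, where $\ell\sim\log(np)$ and the number
$s_0$ of relevant components is $O(n^{3/10}\ell^{-1/2})$. We propose a
polynomial-time procedure and prove an oracle inequality that involves no
sparsity at all. Uniformly over the covariates, the constant parts are estimated
at the rate $(\ell/n)^{1/2}$, and the non-constant parts at the rate
$n^{-2/5}+(\ell/n)^{1/2}$ in the $L_2$ norm and $(\ell/n)^{2/5}$ in the sup norm.
The procedure adapts to unknown smoothness and, with high probability, selects no
irrelevant component. For $p\ge n$, we show that the rates are minimax and that
the group Lasso with its usual tuning misses them. We need no sparsity of the
inverse information and no smoothness of the covariate paths or the baseline
hazard. The upper bounds are also proved for models with an index variable and
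for additive models.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Regression analysis of censored survival times is usually based on the model of
Cox \cite{Cox1972}. The effect of a covariate often changes during follow-up,
and then its coefficient is taken to be a function of time. With many covariates,
one wants to estimate each of these functions and to decide whether it is zero,
constant, or non-constant. In this paper we determine how accurately all the
functions can be estimated at once when there is no limit on the number of
relevant covariates.

Let $T_i$ be a right-censored survival time, $\delta_i$ its failure indicator, and
$\bm X_i(t)=(X_{i1}(t),\ldots,X_{ip}(t))^T$ a covariate process. The $n$ subjects
are i.i.d.\ and are followed on $[0,1]$. Put $Y_i(t)=I\{T_i\ge t\}$ and
$N_i(t)=\delta_iI\{T_i\le t\}$. We work in the usual framework: with respect to a
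filtration $\{\mathcal F_t\}$, the processes $\bm X_i$ and $Y_i$ are predictable,
no two of the $N_i$ jump together, and the compensator of $N_i$ is given by
\begin{equation}
d\Lambda_i(t)=Y_i(t)\exp\{f_i(t)\}\lambda_0(t)dt,\qquad
f_i(t)=\sum_{j=1}^pX_{ij}(t)g_j(t).
\label{eq:model}
\end{equation}
Both $\bm g=(g_1,\ldots,g_p)^T$ and $\lambda_0$ are unknown. We write
$g_j=g_{cj}+g_{nj}$ with $g_{cj}=\int_0^1g_j(t)dt$. Let $s_c$ and $s_n$ be the
sizes of $\mathcal S_c=\{j\,|\,g_{cj}\ne0\}$ and
$\mathcal S_n=\{j\,|\,\|g_{nj}\|\ne0\}$, where $\|\cdot\|$ is the $L_2$ norm, and set
\[
s_0=s_c+s_n,\qquad \ell=\lceil\log(np)\rceil,\qquad \en=(\ell/n)^{1/2}.
\]

Selection procedures for (\ref{eq:model}) were proposed by Yan and Huang
\cite{YH2012} and Xiao et al.\ \cite{XLZ2016}, among others. Oracle inequalities
were proved by Huang et al.\ \cite{HSYYZ2013} for constant coefficients and by
Bradic and Song \cite{BS2015} for additive models. The work closest to ours is
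Honda and Yabe \cite{HY2017}, from which we take the above decomposition. They
apply the group Lasso to splines of dimension $L\sim n^{1/5}$ and assume that
$\sum_j(\|g_j\|_\infty+\|g_j'\|_\infty+\|g_j''\|_\infty)$ is bounded. Under their
eigenvalue condition, their Theorem 1 requires $s_0=O(n^{3/10}\ell^{-1/2})$ and
bounds each of the four errors in Table \ref{tab:rates} by
$s_0n^{-2/5}\ell^{1/2}$. We know of no sharper componentwise result for
(\ref{eq:model}) with $p\ge n$. For sparse linear varying coefficient models,
Klopp and Pensky \cite{KP2015} give minimax bounds for the total $L_2$ error.

Single coefficients are usually estimated by debiasing, as in Zhang and Zhang
\cite{ZZ2014} and Javanmard and Montanari \cite{JM2014}. For Cox models with
constant coefficients, Fang et al.\ \cite{FNL2017} and Yu et al.\ \cite{YBS2021}
obtain asymptotic normality when both the coefficients and the relevant part of
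the inverse information are sparse. Xia et al.\ \cite{XNL2023} dispense with the
second condition when $p$ is smaller than $n$. In linear regression, Armstrong et
al.\ \cite{AKK} show that an $L_1$ bound on the coefficients can replace sparsity.
In a nonlinear model there is also a quadratic remainder, which is multiplied by
the debiasing weights. Hirshberg and Wager \cite{HW2018}, for example, control it
by assuming that the population weights are bounded.

We show that summability of the coefficient functions, which is already assumed
in \cite{HY2017}, makes sparsity unnecessary. Our rates are given in Table
\ref{tab:rates}. The first three do not depend on $s_0$, and all four are of
smaller order than the bound of \cite{HY2017} even when $s_0$ is bounded. They are
minimax for $p\ge n$. Our design condition is pointwise in time, whereas that of
\cite{HY2017} is averaged over time; we compare the two in Remark \ref{rmk:design}.

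\begin{table}[ht]
\centering
\begin{tabular}{ll}\hline
Error & Rate, for arbitrary $s_0$\\ \hline
$\Delta_1=\max_j|\widehat g_{cj}-g_{cj}|$ & $(\ell/n)^{1/2}$\\
$\Delta_2=\max_j\|\widehat g_{nj}-g_{nj}\|$ & $n^{-2/5}+(\ell/n)^{1/2}$\\
$\Delta_3=\max_j\|\widehat g_{nj}-g_{nj}\|_\infty$ & $(\ell/n)^{2/5}$\\
$\Delta_4=\sum_j(|\widehat g_{cj}-g_{cj}|+\|\widehat g_{nj}-g_{nj}\|)$ &
$\min\{1,\ s_0(\ell/n)^{1/2}+s_n^{4/5}n^{-2/5}\}$\\ \hline
\end{tabular}
\caption{Our rates for twice differentiable coefficient functions}
\label{tab:rates}
\end{table}

Under our assumptions the population debiasing weights have only a bounded second
moment, so the prediction error of an ordinary pilot estimator does not control
the quadratic remainder at the required rate. Our main idea is to run a separate
pilot for each linear functional and to update it at the failure times with a
score that is weighted by the absolute debiasing weights. The remainder is then
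bounded by the regret of this pilot.

Several ingredients are borrowed. Our pseudo-observations are related to the
scaled Schoenfeld residuals of Grambsch and Therneau \cite{GT1994}. The balancing
problem is of the type in \cite{JM2014} and Athey et al.\ \cite{AIW2018}, and the
division by fitted risks resembles the link-specific weighting of Cai et al.\
\cite{CGM2023}. Weighted pilot fits appear in Tan \cite{Tan2020} for treatment
effects, and online pilots in Han et al.\ \cite{HLLLH2024} under sparsity. Our
update is the exponentiated gradient rule of Kivinen and Warmuth \cite{KW1997}.
The last step combines blocks of logarithmic length, as in Cai \cite{Cai1999},
with the polyhedral estimates of Juditsky and Nemirovski \cite{JN2020}.
Simultaneous adaptation in the $L_2$ and sup norms was achieved in nonparametric
regression by Schmidt-Hieber \cite{SH2013}.

Section \ref{sec:procedure} contains the assumptions and the procedure. The oracle
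inequality, the rates, and the lower bounds are stated in section
\ref{sec:oracle}, and two further models are treated in section \ref{sec:other}.
We prove the results in section \ref{sec:proofs} and close with section
\ref{sec:conclusion}. The appendices deal with the basis and the technical lemmas.

Throughout, $|\bm a|$, $|\bm a|_1$, and $|\bm a|_\infty$ are the Euclidean, $L_1$,
and maximum norms of a vector, $\bm a_B$ is its restriction to an index set $B$,
and $\bm e_j$ is the $j$th unit vector of $R^p$. For a function on $[0,1]$,
$\|g\|_\infty$ is the essential supremum of $|g|$ and ${\rm TV}(g)$ is the total
variation. With $k=\lceil\alpha\rceil-1$, the H\"older norm of order $\alpha>0$ is
\[
\|g\|_{(\alpha)}=\sum_{l=0}^k\|g^{(l)}\|_\infty+
\sup_{t\ne t'}\frac{|g^{(k)}(t)-g^{(k)}(t')|}{|t-t'|^{\alpha-k}}.
\]
The letters $C$ and $c$ denote positive constants, not always the same, that
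depend only on the constants in the assumptions, the order of the basis, and
$\alpha$ where it appears. We write $a\sim b$ if $cb\le a\le Cb$, and
$a\wedge b=\min\{a,b\}$.

\section{Sequential debiasing procedure}
\label{sec:procedure}

We begin with three assumptions. Let $\Sigma(t)$ be the conditional covariance
matrix of $\bm X_1(t)$ given $Y_1(t)=1$. All the constants below are positive.

\medskip\noindent
{\bf Assumption V :} $\sum_{j=1}^p\{|g_j(0)|+{\rm TV}(g_j)\}\le C_g$.

\medskip\noindent
{\bf Assumption M :} $|X_{1j}(t)|\le1$ for all $j$ and $t$,
$\RE\{Y_1(1)\}\ge C_Y$, and $C_\lambda\le\lambda_0(t)\le C_\lambda'$ on $[0,1]$.

\medskip\noindent
{\bf Assumption E :} For almost every $t$ and all $\bm b\in R^p$,
\[
|\bm b|_\infty\le C_E\big[\{\bm b^T\Sigma(t)\bm b\}^{1/2}+\en|\bm b|_1\big].
\]

Assumption V is weaker than Assumption G of \cite{HY2017}. It allows jumps and
arbitrarily small effects, and all $p$ covariates may be relevant. Assumption M is
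that of \cite{HY2017} after rescaling the covariates. Assumption E holds if the
minimum eigenvalue satisfies $\lambda_{\min}(\Sigma(t))\ge C_E^{-2}$, and more
generally if the diagonal of $\Sigma(t)^{-1}$ is bounded by $C_E^2$. Our only
restriction on the dimension, in force for all the upper bounds, is
\[
\ell\le c_0n,\qquad\mbox{where}\quad c_0=C_Y(1\wedge C_\lambda e^{-C_g})/24 .
\]

Let $J$ be the largest of $1,2,4,\ldots$ not exceeding $c_0n/\ell$, and put
$K=J\ell$ and $\eta=J^{-1/2}$. Then
\begin{equation}
\en\le\eta\le C\en,\qquad (K\ell)^{1/2}=\ell/\eta=K\eta,\qquad pJ\le e^\ell.
\label{eq:scales}
\end{equation}
We divide $[0,1]$ into the cells $A_1=[0,1/J]$ and $A_m=((m-1)/J,m/J]$,
$2\le m\le J$. Let $\bm H(t)\in R^J$ have $m$th element
$I\{t\in A_m\cup\cdots\cup A_J\}$, and define $\bW_i(t)$ as the Kronecker product
$\bm X_i(t)\otimes\bm H(t)\in R^{pJ}$. The step function $\overline g_j$ equal to
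$g_j(m/J)$ on $A_m$ can be written as $\bm H^T\bgg_j^*$. We stack the $\bgg_j^*$
into $\bgg^*\in R^{pJ}$.

\medskip
First we estimate $\int_0^1\psi g_j\,dt$ for a given $j$ and a given function
$\psi$ with $\|\psi\|=1$. Set
\[
\overline\psi_m=J\int_{A_m}\psi(t)dt\quad{\rm and}\quad
\bm a_m=\overline\psi_m\,\bm e_j\otimes\bm H(m/J),
\]
so that $J^{-1}\sum_m\bm a_m^T\bgg^*=\int_0^1\psi\overline g_j\,dt$. At time $t$,
let $n_t=\sum_iY_i(t)$ and let $\av{x}=n_t^{-1}\sum_iY_i(t)x_i$ be the average
over the risk set. Operations inside the brackets are performed subject by
subject. For $t\in A_m$ with $n_t\ge1$, define
\begin{equation}
\rho(t)=\min\Big\{\av{v^2}+\eta^{-1}|\av{v\bW(t)}-\bm a_m|_\infty\ \Big|\
\av{v}=0,\ \max_i|v_i|\le\eta^{-1}\Big\},
\label{eq:balance}
\end{equation}
where $v$ is indexed by the risk set. The objective is strictly convex, so the
minimizer is unique.

Let $\tau_1<\tau_2<\cdots$ be the failure times in $[0,1]$ and let $i_k$ be the
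subject failing at $\tau_k$. We retain only the first $\ell$ failures of each cell.
This gives all the cells the same weight, whatever $\lambda_0$ is. Sums over $k$
always run over the retained failures. Define
\[
\Phi(\bm x)=\eta^{-1}\log\sum_{l=1}^{pJ}2\cosh(\eta x_l),\qquad\bm x\in R^{pJ}.
\]
We process the retained failures in time order. If $\tau_k\in A_m$, we evaluate
all processes at $\tau_k$, take the minimizer $v$ in (\ref{eq:balance}), and compute
\begin{align}
\bbe_k&=C_g\nabla\Phi\Big(\sum_{k'<k}\bm G_{k'}\Big),&
w_i&=\frac{\exp(\bW_i^T\bbe_k)}{\av{\exp(\bW^T\bbe_k)}},\nonumber\\
h_i&=1+|v_i|+\av{|v|},&
\bm G_k&=h_{i_k}\Big(\bW_{i_k}-\frac{\av{hw\bW}}{\av{hw}}\Big).
\label{eq:update}
\end{align}
Here $\bbe_k$ is the pilot, which satisfies $|\bbe_k|_1\le C_g$, and $\bm G_k$ is
the partial likelihood score with case weights $h_i$. Our estimator of
$\int_0^1\psi g_j\,dt$ is
\begin{equation}
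\widehat T_j(\psi)=\frac1K\sum_kU_k,\qquad\mbox{where}\quad
U_k=\bm a_m^T\bbe_k+\frac{v_{i_k}}{w_{i_k}}.
\label{eq:That}
\end{equation}

Next we assemble these estimators into functions. Fix a power of two $q\ge2$. Let
$\phi_0=1$, $\phi_1=\sqrt{12}(t-1/2)$, $\phi_2,\ldots$ be the orthonormal basis of
piecewise polynomials of degree less than $q$ described in \ref{sec:basis}. Put
$\theta_{ju}=\int_0^1\phi_ug_j\,dt$ and $\bt_j=(\theta_{ju})_{u\ge0}$, so that
$g_{cj}=\theta_{j0}$. We group the indices into blocks $B_\nu$ and levels $D_l$:
\begin{gather*}
B_0=\{0\},\qquad B_\nu=\{(\nu-1)\ell+1,\ldots,\nu\ell\}\quad(\nu\ge1),\\
D_l=\{2^l,\ldots,2^{l+1}-1\}\quad(l\ge0).
\end{gather*}
For a block $B$ of size $d$, let
$\mathcal N_B=\{\bm z/|\bm z|\,:\,\bm z\in\mathbb Z^B,\ 0<|\bm z|\le2\sqrt d\}$.
We check in \ref{sec:basis} that
\begin{equation}
\#\mathcal N_B\le e^{3\ell}\quad{\rm and}\quad
|\bm x|\le2\max_{\bm z\in\mathcal N_B}\bm z^T\bm x\quad\mbox{for all }\bm x\in R^B.
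\label{eq:net}
\end{equation}
Write $\psi_{\bm z}=\sum_{u\in B}z_u\phi_u$. For a tuning parameter $\lambda>0$,
consider the polytope
\[
\mathcal P_{j\nu}=\big\{\bm x\in R^{B_\nu}\,:\,
|\bm z^T\bm x-\widehat T_j(\psi_{\bm z})|\le2\lambda
\mbox{ for all }\bm z\in\mathcal N_{B_\nu}\big\}.
\]
We set $\mathcal C_{j\nu}=\{\bm0\}$ if $\min B_\nu\ge qJ$, if $\mathcal P_{j\nu}$
is empty, or if $\bm0\in\mathcal P_{j\nu}$. Otherwise we set
$\mathcal C_{j\nu}=\mathcal P_{j\nu}$. Let $\wbt_j$ be any measurable minimizer of
\begin{equation}
\Gamma(\bm x)=\sum_{l\ge0}2^{l/2}(|\bm x_{D_l}|_\infty\wedge\lambda)
\quad\mbox{subject to}\quad\bm x_{B_\nu}\in\mathcal C_{j\nu}\mbox{ for all }\nu\ge0.
\label{eq:Gamma}
\end{equation}
The final estimators are $\widehat g_{cj}=\widehat\theta_{j0}$ and
$\widehat g_{nj}=\sum_{u\ge1}\widehat\theta_{ju}\phi_u$, and the selected sets are
$\widehat{\mathcal S}_c=\{j\,|\,\widehat g_{cj}\ne0\}$ and
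$\widehat{\mathcal S}_n=\{j\,|\,\|\widehat g_{nj}\|\ne0\}$.

At most $pqJe^{3\ell}\le qe^{4\ell}=O((np)^4)$ estimators $\widehat T_j(\psi)$ are
needed, and each requires at most $n$ convex quadratic programs. Only the levels
with $2^l<qJ+\ell$ matter in (\ref{eq:Gamma}). By enumerating the subsets of these
levels on which $\lambda$ is the smaller term, we reduce (\ref{eq:Gamma}) to $O(n)$
linear programs. Thus the procedure consists of polynomially many convex programs
of polynomial size.

\section{Oracle inequality}
\label{sec:oracle}

Our results rest on the following deviation bound. It holds for every direction
$\psi$, however irregular.

\begin{prop}\label{prop:functional}
Suppose that Assumptions V, M, and E hold. There are a constant $C_0$ and an event
$\Omega_0$ with $\RP(\Omega_0)\ge1-2e^{-3\ell}$ such that, for every $j$ and every
$\psi$ with $\|\psi\|=1$,
\[
\RP\Big(\Omega_0\cap\Big\{\Big|\widehat T_j(\psi)-\int_0^1\psi g_j\,dt\Big|
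>C_0\en\Big\}\Big)\le Ce^{-8\ell}.
\]
\end{prop}

The constant $C_0$ depends only on the constants in the assumptions. We take it
large enough that $C_0\en\ge C_g\eta$. In the next theorem, the bounds for the $j$th
function involve only that function and $\lambda$.

\begin{thm}\label{thm:oracle}
Suppose that Assumptions V, M, and E hold and that $\lambda\ge C_0\en$. With
probability at least $1-C(np)^{-3}$, we have for all $j=1,\ldots,p$
\begin{align}
|\widehat g_{cj}-g_{cj}|&\le6(|g_{cj}|\wedge\lambda),\label{eq:o1}\\
\|\widehat g_{nj}-g_{nj}\|^2&\le36\sum_{\nu\ge1}(|(\bt_j)_{B_\nu}|^2\wedge\lambda^2),
\label{eq:o2}\\
\|\widehat g_{nj}-g_{nj}\|_\infty&\le C\sum_{l\ge0}2^{l/2}
(|(\bt_j)_{D_l}|_\infty\wedge\lambda).\label{eq:o3}
\end{align}
\end{thm}

To turn this into rates for the errors $\Delta_1,\ldots,\Delta_4$ of Table
\ref{tab:rates}, we define
\begin{align*}
r_1&=\en,& r_2&=\en+n^{-\alpha/(2\alpha+1)},\\
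r_3&=(\ell/n)^{\alpha/(2\alpha+1)},&
r_4&=1\wedge\{s_0\en+(s_n^2/n)^{\alpha/(2\alpha+1)}\}.
\end{align*}

\begin{thm}\label{thm:rates}
Let $C_0\en\le\lambda\le C\en$ in Theorem \ref{thm:oracle}. On the event of that
theorem the following statements hold.

\noindent{\rm(i)} For every $j$ and $\alpha\in(0,q]$ with
$M_j=\|g_j\|_{(\alpha)}<\infty$,
\[
\|\widehat g_{nj}-g_{nj}\|\le C\big(\en+M_j^{\frac1{2\alpha+1}}
n^{-\frac\alpha{2\alpha+1}}\big)\quad{\rm and}\quad
\|\widehat g_{nj}-g_{nj}\|_\infty\le CM_j^{\frac1{2\alpha+1}}r_3 .
\]
{\rm(ii)} If $\sum_j\|g_j\|_{(\alpha)}\le C_g$ for some $\alpha\in[1,q]$, then
$\Delta_k\le Cr_k$ for $k=1,\ldots,4$.
\end{thm}

The condition in (ii) implies Assumption V. The procedure uses neither $\alpha$
nor $s_0$.

\begin{rmk}
The setting of \cite{HY2017} is $\alpha=2$, which gives Table \ref{tab:rates}. In
the notation of their Theorem 1, $(\kappa^*)^2\sim L^{-1}$ and a tuning parameter of
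order $\en$ give $\tau^*\sim s_0L\en$. Their $\eta^*$ exists only if
$\tau^*\le1/e$, and their bounds are of order
$\eta^*L^{-1/2}\sim s_0n^{-2/5}\ell^{1/2}$. For the constant parts we gain the
factor $s_0n^{1/10}$. Inequality (\ref{eq:o1}) also covers the ordinary Cox model,
where it gives the maximum norm rate $\en$ over a whole $L_1$ ball.
\end{rmk}

\begin{rmk}
By (\ref{eq:o1}) and (\ref{eq:o2}), we have
$\widehat{\mathcal S}_c\subset\mathcal S_c$ and
$\widehat{\mathcal S}_n\subset\mathcal S_n$ with no condition on the signal
strength. Moreover, $j\in\widehat{\mathcal S}_c$ whenever $|g_{cj}|>6\lambda$. In
the setting of Theorem \ref{thm:rates}(ii), $j\in\widehat{\mathcal S}_n$ whenever
$\|g_{nj}\|>Cr_2$. If all the non-zero parts exceed these thresholds, the
semivarying coefficient model is identified exactly.
\end{rmk}

\begin{rmk}\label{rmk:design}
Under Assumption M, the eigenvalue condition of \cite{HY2017} says that
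$\int_0^1\bm b^T(t)\Sigma(t)\bm b(t)dt\ge c\sum_j\|b_j\|^2$ for all vectors of
splines. It and Assumption E both follow from $\lambda_{\min}(\Sigma(t))\ge c$.
Assumption E controls only the largest coordinate, but it does so at almost every
time. The averaged condition alone cannot give the rate $\en$. To see this, take
independent random signs as covariates, but set $X_{i1}(t)=0$ on the middle third
of every knot interval. The averaged condition holds, because the $L_2$ norm of a
polynomial of fixed degree is controlled by its norm on the outer thirds. Now add
positive bumps of height $cL^{-2}$ to $g_1$ on the middle thirds. This keeps $g_1''$
bounded and does not change the law of the data, while $g_{c1}$ moves by an amount
of order $L^{-2}\sim n^{-2/5}$.
\end{rmk}

We turn to lower bounds. Consider the submodel in which the $X_{ij}$ are
independent symmetric random signs that do not depend on time, $\lambda_0=1$, and
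censoring occurs only at time 1. If $|f_i(t)|\le1$, the law of $\bm X_1$ given
$Y_1(t)=1$ has density at least $e^{-e}$ with respect to its unconditional law.
Hence $\lambda_{\min}(\Sigma(t))\ge e^{-e}$, and Assumptions M and E hold.

\begin{thm}\label{thm:lower}
Let $\alpha\ge1$, $p\ge n$, $\ell\le n$, and $1\le s_2\le s_1\le p$. Let
$\mathcal G$ be the set of $\bm g$ with $\sum_j\|g_j\|_{(\alpha)}\le1$,
$s_c\le s_1$, and $s_n\le s_2$, and evaluate $r_4$ at $s_0=s_1+s_2$ and $s_n=s_2$.
In the above submodel, for all sufficiently large $n$,
\[
\inf_{\widehat{\bm g}}\sup_{\bm g\in\mathcal G}\RP_{\bm g}(\Delta_k\ge cr_k)
\ge\frac12,\qquad k=1,\ldots,4,
\]
where the infimum is over all estimators.
\end{thm}

Finally we show that the dependence on sparsity in \cite{HY2017} is a property of
the group Lasso and not only of its analysis. Let $l_p(\bm b)$ be the negative log
partial likelihood divided by $n$, where $b_1,\ldots,b_p$ belong to the
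$L$-dimensional spline space of \cite{HY2017}. Each objective function in that
paper has the form
\begin{equation}
l_p(\bm b)+\mu P(\bm b)\quad{\rm with}\quad
\sum_j\|b_j\|\le P(\bm b)\le3\sum_j\|b_j\|,
\label{eq:GL}
\end{equation}
where $\mu$ is $L^{1/2}$ times their tuning parameter.

\begin{prop}\label{prop:lasso}
Let $p\ge n$, $\mu\to0$, and $\mu\ge C_1L^{1/2}\en$ for a sufficiently large
constant $C_1$. There is a sequence of models that satisfy Assumption M and
$\lambda_{\min}(\Sigma(t))\ge c$, with constant coefficients, $g_1=0$, and
$\sum_j|g_j|\le1/4$, such that, with probability tending to 1, every minimizer
$\widetilde{\bm g}$ of (\ref{eq:GL}) has $\|\widetilde g_1\|\ge c\mu^{1/2}$.
\end{prop}

For $L\sim n^{1/5}$, this error is at least of order $n^{-1/5}\ell^{1/4}$ and
occurs at an irrelevant covariate. In the same models, all the componentwise
errors of our procedure are $O(\en)$.

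\section{Other models}
\label{sec:other}

The two further models considered in \cite{HY2017} are special cases of
(\ref{eq:model}) with $f_i$ replaced by
\begin{equation}
f_i(t)=\sum_{j=1}^pX_{ij}(t)g_j(Z_{ij}(t)),
\label{eq:general}
\end{equation}
where the $Z_{ij}(t)\in[0,1]$ are observed and predictable. Let $\mathcal J_0$ be
the set of $j$ with $X_{ij}\equiv1$. For these $j$ we normalize $g_{cj}=0$.
Assumption E is replaced by the following one.

\medskip\noindent
{\bf Assumption E$'$ :} For almost every $t$, and all functions $b_1,\ldots,b_p$
that are constant on the cells and satisfy $\int_0^1b_j\,dz=0$ for
$j\in\mathcal J_0$,
\[
\max_j\|b_j\|^2\le C_E^2\,{\rm Var}\Big\{\sum_jX_{1j}(t)b_j(Z_{1j}(t))
\,\Big|\,Y_1(t)=1\Big\}.
\]

We make three changes to the procedure. The $j$th subvector of $\bW_i(t)$ is now
$X_{ij}(t)\bm H(Z_{ij}(t))$. We take
$\bm a_m=\bm e_j\otimes\int_0^1\psi(z)\bm H(z)dz$ for every $m$. We set
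$\mathcal C_{j0}=\{0\}$ for $j\in\mathcal J_0$.

\begin{thm}\label{thm:other}
In model (\ref{eq:general}), suppose that $\sum_j\|g_j\|_{(1)}\le C_g$ and that
Assumptions M and E$\,'$ hold. Then the conclusions of Theorems \ref{thm:oracle} and
\ref{thm:rates} hold for the modified procedure.
\end{thm}

\subsection{Varying coefficient models with index variables}
Here $Z_{ij}=Z_i$ for all $j$, and $X_{i1}\equiv1$ carries the main effect of the
index. Assumption E$'$ holds if, given $Y_1(t)=1$, both the density of $Z_1(t)$ on
$[0,1]$ and the minimum eigenvalue of $\RE\{\bm X_1(t)\bm X_1^T(t)\,|\,Z_1(t)\}$ are
bounded away from zero. Indeed, the variance is then at least
$c\min_x\{\|b_1-x\|^2+\sum_{j\ge2}\|b_j\|^2\}=c\sum_j\|b_j\|^2$.

\subsection{Additive models}
Here $X_{ij}\equiv1$ for all $j$, and the aim is to separate the linear part
$\theta_{j1}\phi_1$ from the nonlinear part. For this purpose we split $B_1$ into
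$\{1\}$ and $B_1\setminus\{1\}$. The blockwise bound (\ref{eq:block}) below applies
to both pieces. Hence $\theta_{j1}$ satisfies the analogue of (\ref{eq:o1}), and the
nonlinear part satisfies (\ref{eq:o2}) with the index 1 removed.

\section{Proofs}
\label{sec:proofs}

We first record the properties of the model that we use. Let $\omega_m$ be the sum
over $j$ of the variations of $g_j$ on the closure of $A_m$. Assumptions V and M give
\begin{equation}
\begin{gathered}
|\bW_i(t)|_\infty\le1,\qquad|f_i(t)|\le C_g,\qquad|\bgg^*|_1\le C_g,\\
|f_i(t)-\bW_i^T(t)\bgg^*|\le\omega_m\ \ (t\in A_m),\qquad\sum_m\omega_m\le C_g.
\end{gathered}
\label{eq:F1}
\end{equation}
Since $\|g_j-\overline g_j\|^2\le J^{-1}\sum_m\omega_m^2$, we also have
\begin{equation}
\Big|\frac1J\sum_m\bm a_m^T\bgg^*-\int_0^1\psi g_j\,dt\Big|
\le\|g_j-\overline g_j\|\le C_g\eta.
\label{eq:F2}
\end{equation}
Let $\Sigma_W(t)$ be the covariance matrix of $\bW_1(t)$ given $Y_1(t)=1$, and put
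$\sigma_m=C_E|\overline\psi_m|$. For $\bgg\in R^{pJ}$, apply Assumption E to
$(\bm H^T(t)\bgg_1,\ldots,\bm H^T(t)\bgg_p)^T$, whose $L_1$ norm is at most
$|\bgg|_1$. For almost every $t\in A_m$ and all $\bgg$, we obtain
\begin{equation}
|\bm a_m^T\bgg|\le\sigma_m\big[\{\bgg^T\Sigma_W(t)\bgg\}^{1/2}+\eta|\bgg|_1\big],
\qquad\frac1J\sum_m\sigma_m^2\le C_E^2.
\label{eq:F3}
\end{equation}

Put $\tau_k=\infty$ if there are fewer than $k$ failures, and let
$\mathcal F_t=\mathcal F_1$ for $t>1$. We write $\RE_k$ for the conditional
expectation given $\mathcal H_k=\mathcal F_{\tau_k-}$. The event that failure $k$ is
retained belongs to $\mathcal H_k$. Its cell $A_{m(k)}$, the pilot $\bbe_k$, and the
arrays $(f_i,\bW_i,v_i,w_i,h_i)$ at $\tau_k$ are $\mathcal H_k$-measurable, and
$i_k$ is $\mathcal H_{k+1}$-measurable. Given $\mathcal H_k$, the probability that
$i_k=i$ is proportional to the intensity of $N_i$ at $\tau_k$; see Chapter II of
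Br\'emaud \cite{Bremaud1981}. Thus, for any bounded $\mathcal H_k$-measurable
array $(x_i)$,
\begin{equation}
\RE_k(x_{i_k})=\av{xe^f}/\av{e^f}\quad\mbox{on }\{\tau_k\le1\}.
\label{eq:mark}
\end{equation}

We use the inequality of Freedman \cite{Freedman1975} in the following form. If
$\xi_k$ is $\mathcal H_{k+1}$-measurable and $|\xi_k|\le M$, then for all $V,x>0$,
\begin{equation}
\RP\Big(\Big|\sum_k(\xi_k-\RE_k\xi_k)\Big|>(2Vx)^{1/2}+2Mx,\ \
\sum_k\RE_k\xi_k^2\le V\Big)\le2e^{-x}.
\label{eq:freedman}
\end{equation}
Terms that are not retained are set to zero. For independent variables, the same
bound is Bernstein's inequality.

Let $\Omega_0$ be the event that $n_1\ge C_Yn/2$ and every cell contains at least
$\ell$ failures. The next three lemmas are proved in \ref{sec:technical}.

\begin{lem}\label{lem:cells}
$\RP(\Omega_0)\ge1-2e^{-3\ell}$.
\end{lem}

\begin{lem}\label{lem:weights}
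Fix $j$ and $\psi$. There is an event $\Omega_1\subset\Omega_0$ with
$\RP(\Omega_0\setminus\Omega_1)\le Ce^{-8\ell}$ on which
$\rho(\tau_k)\le C(1+\sigma_{m(k)}^2)$ for all retained $k$.
\end{lem}

\begin{lem}\label{lem:regret}
For every realization,
\[
\sum_k\bm G_k^T(\bgg^*-\bbe_k)\le C_g\Big\{\frac{\log(2pJ)}\eta
+2\eta\sum_kh_{i_k}^2\Big\}.
\]
\end{lem}

The fourth lemma is the main step. It bounds the conditional bias of $U_k$ by the
expected regret at step $k$, with constants that do not depend on the size of the
weights.

\begin{lem}\label{lem:bias}
There are positive constants $C_2$ and $C_3$ such that, for every retained $k$ and
$m=m(k)$,
\[
|\RE_kU_k-\bm a_m^T\bgg^*|\le C_2\RE_k\{\bm G_k^T(\bgg^*-\bbe_k)\}
+C_3\{\eta\rho(\tau_k)+\omega_m\av h\}.
\]
\end{lem}

\begin{prf}{Lemma \ref{lem:bias}}
Set
\[
d_i=f_i-\bW_i^T\bbe_k,\qquad y_i=d_i-\frac{\av{hwd}}{\av{hw}},\qquad Q=\av{we^y}.
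\]
Then $\av w=1$, $\av{hwy}=0$, and $|y_i|\le4C_g$. Besides, $w_i$ and $Q$ lie in
$[e^{-4C_g},e^{4C_g}]$. Since $e^{f_i}$ is proportional to $w_ie^{y_i}$, formula
(\ref{eq:mark}) reads $\RE_k(x_{i_k})=\av{xwe^y}/Q$. Using $\av v=0$, we get
\[
\RE_k\Big(\frac{v_{i_k}}{w_{i_k}}\Big)-\av{vy}
=\frac{\av{v(e^y-1-y)}}Q+\frac{1-Q}Q\av{vy}.
\]
The first term on the right is at most $C\av{|v|y^2}$ in absolute value. For the
second, note that $|Q-1|=|\av{w(e^y-1)}|\le C\av{y^2}^{1/2}$ and
$|\av{vy}|\le\av{|v|}^{1/2}\av{|v|y^2}^{1/2}$. By the definition of $h$, both
$\av{|v|y^2}$ and $\av{|v|}\av{y^2}$ are at most $\av{hy^2}$. Therefore
\begin{equation}
|\RE_k(v_{i_k}/w_{i_k})-\av{vy}|\le C\av{hy^2}.
\label{eq:b1}
\end{equation}

Again by $\av v=0$, we have
$\av{vy}=\av{v\bW}^T(\bgg^*-\bbe_k)+\av{v(f-\bW^T\bgg^*)}$. It follows from
(\ref{eq:balance}) and (\ref{eq:F1}) that
\begin{equation}
|\av{vy}-\bm a_m^T(\bgg^*-\bbe_k)|\le2C_g\eta\rho(\tau_k)+\omega_m\av h.
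\label{eq:b2}
\end{equation}

It remains to bound $\av{hy^2}$. Because $\av{hwy}=0$ and $y(e^y-1)\ge cy^2$ for
$|y|\le4C_g$,
\[
\RE_k(h_{i_k}y_{i_k})=\av{hwy(e^y-1)}/Q\ge c\av{hy^2}.
\]
The number $\bW_i^T(\bgg^*-\bbe_k)$ differs from $d_i$ by at most $\omega_m$, so
(\ref{eq:update}) gives $\bm G_k^T(\bgg^*-\bbe_k)\ge h_{i_k}(y_{i_k}-2\omega_m)$.
As $\RE_kh_{i_k}\le C\av h$, we conclude that
\begin{equation}
c\av{hy^2}\le\RE_k\{\bm G_k^T(\bgg^*-\bbe_k)\}+C\omega_m\av h.
\label{eq:b3}
\end{equation}
The lemma follows from (\ref{eq:b1})--(\ref{eq:b3}) and the definition of $U_k$.
\end{prf}

\begin{prf}{Proposition \ref{prop:functional}}
On $\Omega_1$, every cell has exactly $\ell$ retained failures. We have
$\av{h^2}\le3+6\av{v^2}\le3+6\rho(\tau_k)$ and $\RE_kh_{i_k}^2\le C\av{h^2}$. Hence
Lemma \ref{lem:weights} and (\ref{eq:F3}) give, on $\Omega_1$,
\begin{equation}
\sum_k\{\rho(\tau_k)+\av{h^2}+\RE_kh_{i_k}^2\}\le C\ell\sum_m(1+\sigma_m^2)\le CK.
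\label{eq:p1}
\end{equation}
By the Cauchy--Schwarz inequality, (\ref{eq:F1}), and (\ref{eq:scales}),
\begin{equation}
\sum_k\omega_{m(k)}\av h\le\Big(\ell\sum_m\omega_m^2\Big)^{1/2}(CK)^{1/2}\le CK\eta.
\label{eq:p2}
\end{equation}

Let $\xi_k$ be any of the three sequences
\[
v_{i_k}/w_{i_k},\qquad\bm G_k^T(\bgg^*-\bbe_k),\qquad\eta h_{i_k}^2 .
\]
Since $h_i\le3/\eta$, each satisfies $|\xi_k|\le Ch_{i_k}\le C/\eta$. By
(\ref{eq:p1}), $\sum_k\RE_k\xi_k^2\le CK$ on $\Omega_1$. We apply
(\ref{eq:freedman}) with $x=10\ell$. On $\Omega_1$, outside an event of probability
at most $6e^{-10\ell}$, all three sequences satisfy
\begin{equation}
\Big|\sum_k(\xi_k-\RE_k\xi_k)\Big|\le C\{(K\ell)^{1/2}+\ell/\eta\}\le CK\eta.
\label{eq:p3}
\end{equation}

For the third sequence, (\ref{eq:p1}) and (\ref{eq:p3}) give
$\eta\sum_kh_{i_k}^2\le CK\eta$. Since $\log(2pJ)\le2\ell$, Lemma \ref{lem:regret}
and (\ref{eq:p3}) for the second sequence then yield
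\[
\sum_k\RE_k\{\bm G_k^T(\bgg^*-\bbe_k)\}\le CK\eta.
\]
Summing Lemma \ref{lem:bias} over $k$ and using (\ref{eq:p1}) and (\ref{eq:p2}), we
obtain
\[
\sum_k|\RE_kU_k-\bm a_{m(k)}^T\bgg^*|\le CK\eta.
\]
For the first sequence, $\xi_k-\RE_k\xi_k=U_k-\RE_kU_k$. Thus (\ref{eq:That}) and
(\ref{eq:p3}) show that
$|\widehat T_j(\psi)-J^{-1}\sum_m\bm a_m^T\bgg^*|\le C\eta$. Together with
(\ref{eq:F2}), (\ref{eq:scales}), and Lemmas \ref{lem:cells} and \ref{lem:weights},
this proves the proposition.
\end{prf}

\begin{prf}{Theorem \ref{thm:oracle}}
The procedure uses at most $qe^{4\ell}$ pairs $(j,\psi_{\bm z})$. By Proposition
\ref{prop:functional}, with probability at least $1-Ce^{-3\ell}$,
\begin{equation}
|\widehat T_j(\psi_{\bm z})-\bm z^T(\bt_j)_{B_\nu}|\le\lambda
\label{eq:good}
\end{equation}
for all $j$, all $\nu$ with $\min B_\nu<qJ$, and all $\bm z\in\mathcal N_{B_\nu}$.
We work on this event and drop the index $j$ from $\bt_j$.

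Suppose that $\min B_\nu<qJ$. By (\ref{eq:good}), $\mathcal P_{j\nu}$ contains
$\bt_{B_\nu}$, and hence $\mathcal C_{j\nu}\subset\mathcal P_{j\nu}$. By
(\ref{eq:net}), every point of $\mathcal P_{j\nu}$ is within
$2(2\lambda+\lambda)=6\lambda$ of $\bt_{B_\nu}$. If $|\bt_{B_\nu}|\le\lambda$, then
(\ref{eq:good}) shows that $\bm0\in\mathcal P_{j\nu}$, so that $\wbt_{B_\nu}=\bm0$.

Suppose that $\min B_\nu\ge qJ$. Then $\wbt_{B_\nu}=\bm0$. The functions $\phi_u$
with $u\in B_\nu$ are orthogonal to $\overline g_j$ by \ref{sec:basis}. Hence
$|\bt_{B_\nu}|\le\|g_j-\overline g_j\|\le\lambda$ by (\ref{eq:F2}).

In both cases,
\begin{equation}
|\wbt_{B_\nu}-\bt_{B_\nu}|\le6(|\bt_{B_\nu}|\wedge\lambda).
\label{eq:block}
\end{equation}
This gives (\ref{eq:o1}) and, by Parseval's identity, (\ref{eq:o2}).

Let $\bt^\circ$ be obtained from $\bt$ by setting to zero the blocks with
$\mathcal C_{j\nu}=\{\bm0\}$. It is feasible in (\ref{eq:Gamma}), so
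$\Gamma(\wbt)\le\Gamma(\bt^\circ)\le\Gamma(\bt)$. By (\ref{eq:block}), no coordinate
of $\wbt-\bt$ exceeds $6\lambda$ in absolute value. Therefore
\[
|(\wbt-\bt)_{D_l}|_\infty\le6(|\wbt_{D_l}|_\infty\wedge\lambda)
+6(|\bt_{D_l}|_\infty\wedge\lambda).
\]
Now (\ref{eq:A1}) gives
$\|\widehat g_{nj}-g_{nj}\|_\infty\le C\{\Gamma(\wbt)+\Gamma(\bt)\}\le C\Gamma(\bt)$,
which is (\ref{eq:o3}).
\end{prf}

\begin{prf}{Theorem \ref{thm:rates}}
We may assume that $M_j>0$. For any real $U>0$, at most $1+U/\ell$ blocks $B_\nu$
with $\nu\ge1$ have $\min B_\nu\le U$. By (\ref{eq:o2}) and (\ref{eq:A2}),
\[
\|\widehat g_{nj}-g_{nj}\|^2\le36\Big(1+\frac U\ell\Big)\lambda^2
+36\sum_{u>U}\theta_{ju}^2\le C\Big(\en^2+\frac Un+M_j^2U^{-2\alpha}\Big).
\]
The choice $U=(nM_j^2)^{1/(2\alpha+1)}$ gives the first bound in (i). By
(\ref{eq:o3}) and (\ref{eq:A2}), and by summing two geometric series,
\[
\|\widehat g_{nj}-g_{nj}\|_\infty\le C\sum_{l\in\mathbb Z}
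(\lambda2^{l/2}\wedge M_j2^{-l\alpha})
\le CM_j^{\frac1{2\alpha+1}}\lambda^{\frac{2\alpha}{2\alpha+1}}.
\]
This proves (i). The cases $k=1,2,3$ of (ii) follow from (i) and (\ref{eq:o1}).

By (\ref{eq:o1}) and (\ref{eq:o2}), the parts that vanish contribute nothing to
$\Delta_4$, and $\Delta_4\le6\sum_j(|g_{cj}|+\|g_{nj}\|)\le12C_g$. The other bound
in $r_4$ follows from (i), since H\"older's inequality gives
$\sum_{j\in\mathcal S_n}M_j^{1/(2\alpha+1)}\le Cs_n^{2\alpha/(2\alpha+1)}$.
\end{prf}

\begin{prf}{Theorem \ref{thm:lower}}
For $\bm g\in\mathcal G$ we have $|f_i(t)|\le1$. Since $xe^x-e^x+1\le x^2$ on
$[-1,1]$, the Kullback--Leibler divergence from the model with $\bm g=\bm0$ satisfies
\[
{\rm KL}(\RP_{\bm g},\RP_{\bm0})
=n\RE_{\bm g}\int_0^1Y_1(f_1e^{f_1}-e^{f_1}+1)dt\le n\sum_j\|g_j\|^2.
\]
Each $\Delta_k$ is a pseudometric. We use Fano's inequality as follows (see Chapter
2 of Tsybakov \cite{Tsybakov2009}). If $M\ge16$ elements of $\mathcal G$ are at
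mutual distance at least $2x$ and each has divergence at most $(\log M)/4$, then
every estimator has error at least $x$ with probability at least $1/2$ under one of
them.

Fix a non-zero infinitely differentiable function $\chi$ with support in $(0,1)$
and integral zero. Below, $a>0$ is a constant that is small enough for the
hypotheses to lie in $\mathcal G$ and for the condition on the divergences to hold.

(a) Take the $p$ hypotheses $\bm g=a\varphi\bm e_j$, where $\varphi(t)$ is one of
\[
\en,\qquad\en\chi(t),\qquad h^\alpha\chi(t/h)\ \mbox{ with }\ h=\en^{2/(2\alpha+1)}.
\]
The divergences are at most $Ca^2\ell$, and $\ell\le3\log p$. The three choices give
the lower bounds $cr_1$ for $\Delta_1$, $c\en$ for $\Delta_2$, and $cr_3$ for
$\Delta_3$.

(b) Let $s=s_1\wedge\lfloor1/\en\rfloor$, so that $1\le s\le p^{1/2}$. Among the
subsets of $\{1,\ldots,p\}$ of size $s$, the proportion sharing at least $s/2$
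elements with a given one is at most $2^s(s/p)^{s/2}$. A greedy choice therefore
gives $M\ge\{p/(4s)\}^{s/2}$ subsets with pairwise overlaps below $s/2$, and
$\log M\ge cs\ell$. For each subset, put $g_j=a\en$ on it and $g_j=0$ elsewhere. The
divergences are at most $a^2s\ell$ and the $\Delta_4$-distances are at least
$as\en$. This gives the lower bound $c(1\wedge s_1\en)$ for $\Delta_4$.

(c) Let $1\le s\le s_2\wedge n^{1/2}$ and
$N=\lceil32(n/s^2)^{1/(2\alpha+1)}\rceil$. Put
\[
g_j(t)=as^{-1}N^{-\alpha}\sum_{m=1}^N\pm\chi(Nt-m+1)\quad(j\le s),
\]
and $g_j=0$ for $j>s$. The divergences are at most
$Ca^2ns^{-1}N^{-2\alpha}\le Ca^2sN$. By the Varshamov--Gilbert bound (Lemma 2.9 in
\cite{Tsybakov2009}), there are at least $2^{sN/8}$ sign patterns that differ
pairwise in at least $sN/8$ places. If $d_j$ signs differ in the $j$th function, its
two versions are at $L_2$ distance $2as^{-1}N^{-\alpha}\|\chi\|(d_j/N)^{1/2}$. Since
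$(d_j/N)^{1/2}\ge d_j/N$, the $\Delta_4$-distances are at least
$cN^{-\alpha}\ge c(s^2/n)^{\alpha/(2\alpha+1)}$.

With $s=1$, (c) gives the lower bound $cn^{-\alpha/(2\alpha+1)}$ for $\Delta_2$.
With $s=s_2\wedge\lfloor n^{1/2}\rfloor$, it gives
$c\{1\wedge(s_2^2/n)^{\alpha/(2\alpha+1)}\}$ for $\Delta_4$. For each error we take
the larger of the bounds obtained and note that $s_1+s_2\le2s_1$.
\end{prf}

\begin{prf}{Proposition \ref{prop:lasso}}
We take $\lambda_0=1$, censoring only at time 1, and covariates that do not depend
on time. We omit the subject index where possible. Let $\varepsilon,X_2,\ldots,X_p$
be independent symmetric signs. Put $a=c_1\mu$ for a small constant $c_1$ and
$s=\lfloor1/(4a)\rfloor$. Then $s=O(n^{1/2})$, so $s<p$ for large $n$. Define
\[
f=a(X_2+\cdots+X_{s+1})\quad{\rm and}\quad X_1=\{\varepsilon+\sign(f)\}/2.
\]
For $\bm b=(b_1,\bm b_{-1}^T)^T\in R^p$,
\[
{\rm Var}(\bm b^T\bm X)\ge b_1^2/4+(|\bm b_{-1}|-|b_1|/2)_+^2\ge c|\bm b|^2.
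\]
As $|f|\le1/4$, the argument preceding Theorem \ref{thm:lower} gives Assumption M
and $\lambda_{\min}(\Sigma(t))\ge c$.

The derivative of $-l_p$ at $\bm0$ in the direction of a vector $\bm b$ of splines
is $\sum_j\int_0^1b_j\Psi_j\,dt$. Here the spline $\Psi_j$ is defined by
\begin{equation}
\int_0^1\varphi\Psi_j\,dt=\frac1n\sum_i\int_0^1\varphi(t)(X_{ij}-\av{X_j})dN_i(t)
\quad\mbox{for all splines }\varphi.
\label{eq:score}
\end{equation}
Let $\Pi$ be the orthogonal projection onto the splines, and set
\[
\pi_t=\RE\{e^f\,|\,Y(t)=1\},\quad F_t(x)=\exp(-te^x)(e^x-\pi_t),\quad
m_j(t)=\RE\{X_jF_t(f)\}.
\]
We claim that, with probability tending to 1,
\begin{equation}
\max_j\|\Psi_j-\Pi m_j\|\le CL^{1/2}\en.
\label{eq:score2}
\end{equation}

The spline space contains the constants and has an orthonormal basis bounded by
$CL^{1/2}$ (Appendix A of \cite{HY2017}). For $\varphi$ in this basis, the
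martingale part of (\ref{eq:score}) has jumps at most $M=CL^{1/2}/n$ and predictable
variation at most $V=C/n$. By Lemma 2.1 of van de Geer \cite{VDG1995}, it exceeds
$x$ in absolute value with probability at most $2\exp[-x^2/\{2(xM+V)\}]$. Since
$L\ell=o(n)$, all these $pL$ martingales are at most $C\en$ in absolute value with
probability tending to 1.

The compensator part is the integral of $\varphi$ against
$n^{-1}\sum_iY_i(t)(X_{ij}-\av{X_j})e^{f_i}$. This is a smooth function of the sample
means of $Y(t)$, $Y(t)X_j$, $Y(t)e^f$, and $Y(t)X_je^f$, and its value at their
expectations is $m_j(t)$. Each sample mean is a difference of monotone functions of
$t$ whose expectations are Lipschitz. Hoeffding's inequality on a grid of mesh $1/n$
thus shows that, with probability tending to 1, they are all within $C\en$ of their
expectations, uniformly in $t$ and $j$. This proves (\ref{eq:score2}).

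For $|x|\le1/4$ we have $|e^x-\pi_t|<0.6$. Hence
$F_t'(x)=\exp(x-te^x)\{1-t(e^x-\pi_t)\}$ lies between two positive constants. For
$j\ge2$, reversing the sign of $X_j$ changes $f$ by at most $2a$, so
$|m_j(t)|\le Ca$. By symmetry and Khintchine's inequality,
\[
m_1(t)=\RE\{F_t(|f|)-F_t(-|f|)\}/4\sim\RE|f|\sim as^{1/2}\sim a^{1/2}.
\]
If $c_1$ is small and $C_1$ is large, (\ref{eq:score2}) now gives, for large $n$ and
some constant $c_2>0$,
\[
\max_{j\ge2}\|\Psi_j\|\le\mu,\qquad\|\Psi_1\|\le C\mu^{1/2},\qquad
\int_0^1\Psi_1\,dt\ge c_2\mu^{1/2}.
\]
The second derivative of $x\mapsto l_p(x\bm e_1)$ is at most 1. At
$\bm b=c_2\mu^{1/2}\bm e_1$, the objective (\ref{eq:GL}) is therefore at most
$l_p(\bm0)-c_2^2\mu/2+3c_2\mu^{3/2}$. By convexity of $l_p$, any minimizer satisfies,
for large $n$,
\[
-\frac{c_2^2\mu}4\ge l_p(\widetilde{\bm g})-l_p(\bm0)+\mu P(\widetilde{\bm g})
\ge\sum_j(\mu-\|\Psi_j\|)\|\widetilde g_j\|\ge-C\mu^{1/2}\|\widetilde g_1\|.
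\]
It follows that $\|\widetilde g_1\|\ge c\mu^{1/2}$.
\end{prf}

\begin{prf}{Theorem \ref{thm:other}}
The proofs of Proposition \ref{prop:functional} and Theorems \ref{thm:oracle} and
\ref{thm:rates} use the form of $f_i$, $\bW_i$, and $\bm a_m$ only through
(\ref{eq:F1})--(\ref{eq:F3}). The Lipschitz bound gives
$\sum_j\sup_z|g_j(z)-\overline g_j(z)|\le C_g/J$. Hence (\ref{eq:F1}) holds with
$\omega_m=C_g/J$. Since $\bm a_m^T\bgg^*=\int_0^1\psi\overline g_j\,dz$,
(\ref{eq:F2}) holds as well.

Given $\bgg$, put $b_l=\bm H^T\bgg_l$, so that
$\bm a_m^T\bgg=\int_0^1\psi b_j\,dz$. Center the functions $b_l$ with
$l\in\mathcal J_0$. This does not change the variance in Assumption E$'$. Nor does it
change $\int_0^1\psi b_j\,dz$, because only directions $\psi$ with integral zero are
used when $j\in\mathcal J_0$. Thus Assumption E$'$ gives (\ref{eq:F3}) with
$\sigma_m=C_E$.
\end{prf}

\section{Concluding remarks}
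\label{sec:conclusion}

When the coefficient functions of a Cox model are summable, they can all be
estimated at the minimax rates of a model with one relevant covariate among $p$.
We have proved this for time-varying coefficients and have extended the upper
bounds to models with an index variable and to additive models.

Our results are theoretical, and we report no numerical study. The procedure runs
in polynomial time but is much heavier than the group Lasso, and its tuning requires
bounds on the constants in the assumptions. We have not shown that $r_2$ is the
smallest detectable size of a non-constant part, since testing may be easier than
estimation. This question, data-driven tuning, and limit distributions are left
open.

\appendix

\section{Construction and properties of basis functions}
\label{sec:basis}

We use the multiwavelet construction of Alpert \cite{Alpert1993}. Let
$\mathcal V_l$ consist of the functions that are polynomials of degree less than $q$
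on each dyadic interval of length $2^{-l}$. Let $\phi_0,\ldots,\phi_{q-1}$ be the
orthonormal Legendre polynomials on $[0,1]$. Let $\phi_q,\ldots,\phi_{2q-1}$ be an
orthonormal basis of the orthogonal complement of $\mathcal V_0$ in $\mathcal V_1$,
extended by zero outside $[0,1]$. Define
\[
\phi_{q(2^l+k)+i}(t)=2^{l/2}\phi_{q+i}(2^lt-k),\qquad
l\ge0,\quad0\le k<2^l,\quad0\le i<q.
\]
For fixed $l$, these functions form an orthonormal basis of the complement of
$\mathcal V_l$ in $\mathcal V_{l+1}$. Hence $\{\phi_u\}$ is an orthonormal basis of
$L_2[0,1]$.

Each of the displayed functions is bounded by $C2^{l/2}$, is supported on one dyadic
interval of length $2^{-l}$, and is orthogonal to the polynomials of degree less
than $q$. In particular, for $u\ge qJ$, $\phi_u$ is orthogonal to every function that
is constant on the cells.

Since $q$ is a power of two, each $D_l$ is either contained in $\{1,\ldots,q-1\}$ or
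consists of the indices of a single scale. At almost every point, at most $q$ of the
$\phi_u$ with $u\in D_l$ are non-zero. Thus
\begin{equation}
\Big\|\sum_{u\in D_l}x_u\phi_u\Big\|_\infty\le C2^{l/2}|\bm x_{D_l}|_\infty.
\label{eq:A1}
\end{equation}
For $0<\alpha\le q$, we also have
\begin{equation}
\Big|\int_0^1g\phi_u\,dt\Big|\le C\|g\|_{(\alpha)}u^{-\alpha-1/2},\qquad u\ge1.
\label{eq:A2}
\end{equation}
This is immediate for $u<q$. For $u\ge q$, subtract from $g$ its Taylor polynomial of
degree $\lceil\alpha\rceil-1$ on the support of $\phi_u$, which has length at most
$2q/u$.

Finally we verify (\ref{eq:net}). An integer vector in $R^d$ with
$|\bm z|\le2\sqrt d$ has $|\bm z|_1\le2d$. There are at most
$2^d\binom{3d}d\le16^d\le e^{3\ell}$ such vectors. For a unit vector $\bm x$, put
$z_u=\sign(x_u)\lceil\sqrt d\,|x_u|\rceil$. Then $|\bm z|\le2\sqrt d$ and
$\bm z^T\bm x\ge\sqrt d$, so that $\bm z^T\bm x/|\bm z|\ge1/2$.

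\section{Proofs of technical lemmas}
\label{sec:technical}

\begin{prf}{Lemma \ref{lem:cells}}
By Chernoff's bound, $\RP(n_1<C_Yn/2)\le\exp(-C_Yn/8)\le e^{-3\ell}$. Let $N(A_m)$ and
$\Lambda(A_m)$ be the increments of $\sum_iN_i$ and $\sum_i\Lambda_i$ over $A_m$. If
$n_1\ge C_Yn/2$, then
\[
\Lambda(A_m)\ge\frac{C_YC_\lambda e^{-C_g}n}{2J}\ge12\ell.
\]
The variable $\exp\{-N(A_m)+(1-e^{-1})\Lambda(A_m)\}$ is the terminal value of a
non-negative local martingale that starts at 1, so its mean is at most 1. By Markov's
inequality,
\[
\RP\{N(A_m)<\ell,\ \Lambda(A_m)\ge12\ell\}\le\exp\{\ell-12(1-e^{-1})\ell\}
\le e^{-6\ell}.
\]
A union bound over the $J\le e^\ell$ cells finishes the argument.
\end{prf}

\begin{prf}{Lemma \ref{lem:weights}}
Fix a non-random $t\in A_m$ at which (\ref{eq:F3}) holds. As a function of $\bgg$, the
upper bound in (\ref{eq:F3}) is the support function of the compact convex set
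\[
\{\Sigma_W(t)\bm z+\bm a'\,:\,\bm z^T\Sigma_W(t)\bm z\le\sigma_m^2,\
|\bm a'|_\infty\le\sigma_m\eta\}.
\]
Hence $\bm a_m$ belongs to this set. With the corresponding $\bm z$, define
\[
\zeta_i=\bm z^T[\bW_i(t)-\RE\{\bW_1(t)\,|\,Y_1(t)=1\}],\qquad
\zeta_i'=\zeta_iI\{|\zeta_i|\le1/(2\eta)\}.
\]
We condition on $Y_1(t),\ldots,Y_n(t)$ and suppose that $n_t\ge C_Yn/2$. The vectors
$\bW_i(t)$ in the risk set are then i.i.d. Writing $\RE'$ for the conditional
expectation, we have for such $i$
\[
\RE'\zeta_i=0,\qquad\RE'\zeta_i^2\le\sigma_m^2,\qquad
|\RE'(\zeta_i\bW_i)-\bm a_m|_\infty\le\sigma_m\eta,
\]
and $\RE'|\zeta_i-\zeta_i'|\le2\eta\sigma_m^2$.

Consider $\zeta_i'$, $\eta\zeta_i'^2$, and the $pJ$ coordinates of $\zeta_i'\bW_i$.
Each is bounded by $1/(2\eta)$ and has second moment at most $\sigma_m^2$. Apply
Bernstein's inequality with $x=10\ell$ and note that $\ell/n_t\le C\eta^2$. With
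conditional probability at least $1-2(pJ+2)e^{-10\ell}$, all their risk-set averages
are within $C\eta(1+\sigma_m)$ of their means. In that case,
\[
|\av{\zeta'}|+|\av{\zeta'\bW}-\bm a_m|_\infty\le C\eta(1+\sigma_m^2)
\quad{\rm and}\quad\av{\zeta'^2}\le C(1+\sigma_m^2).
\]
The weights $v_i=\zeta_i'-\av{\zeta'}$ are feasible in (\ref{eq:balance}). They show
that $\rho(t)\le C_4(1+\sigma_m^2)$ for a constant $C_4$.

To pass from fixed times to failure times, set
\[
R(t)=I\{n_t\ge C_Yn/2,\ \rho(t)>C_4(1+\sigma_m^2)\},\qquad t\in A_m.
\]
On each cell, $R(t)$ is a Borel function of $(Y_i(t),\bW_i(t))_{i\le n}$, so $R$ is
predictable. We have shown that $\RE R(t)\le6e^{-9\ell}$ for almost every $t$.
Therefore
\[
\RE\sum_i\int_0^1R\,dN_i=\RE\sum_i\int_0^1R\,d\Lambda_i
\le6ne^{C_g}C_\lambda'e^{-9\ell}\le Ce^{-8\ell}.
\]
On $\Omega_0$ we have $n_t\ge C_Yn/2$ for all $t$. We can thus take $\Omega_1$ to be
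the part of $\Omega_0$ on which $R$ vanishes at every failure time.
\end{prf}

\begin{prf}{Lemma \ref{lem:regret}}
This is the standard potential argument for the exponentiated gradient rule. We have
$\Phi(\bm0)=\eta^{-1}\log(2pJ)$ and $|\bm x|_\infty\le\Phi(\bm x)$. The second
derivative of $\Phi$ in a direction $\bm G$ is $\eta$ times the variance of a random
variable whose values are the coordinates of $\bm G$ and their negatives. It is
therefore at most $\eta|\bm G|_\infty^2$. By Taylor's formula at each step,
\[
\sum_k\bm G_k^T\bgg^*\le C_g\Phi\Big(\sum_k\bm G_k\Big)
\le C_g\Phi(\bm0)+\sum_k\bm G_k^T\bbe_k+\frac{C_g\eta}2\sum_k|\bm G_k|_\infty^2.
\]
Since $|\bm G_k|_\infty\le2h_{i_k}$, the claim follows.
\end{prf}

\begin{thebibliography}{99}

\bibitem{Alpert1993} B.~K. Alpert, A class of bases in $L^2$ for the sparse
representation of integral operators, SIAM J. Math. Anal. 24 (1993) 246--262.

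\bibitem{AKK} T.~B. Armstrong, M. Koles\'ar, S. Kwon, Bias-aware inference in
regularized regression models, arXiv:2012.14823.

\bibitem{AIW2018} S. Athey, G.~W. Imbens, S. Wager, Approximate residual balancing:
debiased inference of average treatment effects in high dimensions, J. R. Stat. Soc.
Ser. B 80 (2018) 597--623.

\bibitem{BS2015} J. Bradic, R. Song, Structured estimation for the nonparametric Cox
model, Electron. J. Stat. 9 (2015) 492--534.

\bibitem{Bremaud1981} P. Br\'emaud, Point Processes and Queues: Martingale Dynamics,
Springer, New York, 1981.

\bibitem{Cai1999} T.~T. Cai, Adaptive wavelet estimation: a block thresholding and
oracle inequality approach, Ann. Statist. 27 (1999) 898--924.

\bibitem{CGM2023} T.~T. Cai, Z. Guo, R. Ma, Statistical inference for high-dimensional
generalized linear models with binary outcomes, J. Amer. Statist. Assoc. 118 (2023)
1319--1332.

\bibitem{Cox1972} D.~R. Cox, Regression models and life-tables, J. R. Stat. Soc.
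Ser. B 34 (1972) 187--220.

\bibitem{FNL2017} E.~X. Fang, Y. Ning, H. Liu, Testing and confidence intervals for
high dimensional proportional hazards models, J. R. Stat. Soc. Ser. B 79 (2017)
1415--1437.

\bibitem{Freedman1975} D.~A. Freedman, On tail probabilities for martingales, Ann.
Probab. 3 (1975) 100--118.

\bibitem{GT1994} P.~M. Grambsch, T.~M. Therneau, Proportional hazards tests and
diagnostics based on weighted residuals, Biometrika 81 (1994) 515--526.

\bibitem{HLLLH2024} R. Han, L. Luo, Y. Luo, Y. Lin, J. Huang, Adaptive debiased SGD in
high-dimensional GLMs with streaming data, arXiv:2405.18284.

\bibitem{HW2018} D.~A. Hirshberg, S. Wager, Debiased inference of average partial
effects in single-index models, arXiv:1811.02547.

\bibitem{HY2017} T. Honda, R. Yabe, Variable selection and structure identification
for varying coefficient Cox models, J. Multivariate Anal. 161 (2017) 103--122.
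Our references are to the version arXiv:1607.05415.

\bibitem{HSYYZ2013} J. Huang, T. Sun, Z. Ying, Y. Yu, C.-H. Zhang, Oracle inequalities
for the lasso in the Cox model, Ann. Statist. 41 (2013) 1142--1165.

\bibitem{JM2014} A. Javanmard, A. Montanari, Confidence intervals and hypothesis
testing for high-dimensional regression, J. Mach. Learn. Res. 15 (2014) 2869--2909.

\bibitem{JN2020} A. Juditsky, A. Nemirovski, On polyhedral estimation of signals via
indirect observations, Electron. J. Stat. 14 (2020) 458--502.

\bibitem{KW1997} J. Kivinen, M.~K. Warmuth, Exponentiated gradient versus gradient
descent for linear predictors, Inform. and Comput. 132 (1997) 1--63.

\bibitem{KP2015} O. Klopp, M. Pensky, Sparse high-dimensional varying coefficient
model: nonasymptotic minimax study, Ann. Statist. 43 (2015) 1273--1299.

\bibitem{SH2013} J. Schmidt-Hieber, On an estimator achieving the adaptive rate in
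nonparametric regression under $L^p$-loss for all $1\le p\le\infty$, arXiv:1303.3118.

\bibitem{Tan2020} Z. Tan, Model-assisted inference for treatment effects using
regularized calibrated estimation with high-dimensional data, Ann. Statist. 48 (2020)
811--837.

\bibitem{Tsybakov2009} A.~B. Tsybakov, Introduction to Nonparametric Estimation,
Springer, New York, 2009.

\bibitem{VDG1995} S. van de Geer, Exponential inequalities for martingales, with
application to maximum likelihood estimation for counting processes, Ann. Statist. 23
(1995) 1779--1801.

\bibitem{XNL2023} L. Xia, B. Nan, Y. Li, Statistical inference for Cox proportional
hazards models with a diverging number of covariates, Scand. J. Stat. 50 (2023)
550--571.

\bibitem{XLZ2016} W. Xiao, W. Lu, H.~H. Zhang, Joint structure selection and
estimation in the time-varying coefficient Cox model, Statist. Sinica 26 (2016)
547--567.

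\bibitem{YH2012} J. Yan, J. Huang, Model selection for Cox models with time-varying
coefficients, Biometrics 68 (2012) 419--428.

\bibitem{YBS2021} Y. Yu, J. Bradic, R.~J. Samworth, Confidence intervals for
high-dimensional Cox models, Statist. Sinica 31 (2021) 243--267.

\bibitem{ZZ2014} C.-H. Zhang, S.~S. Zhang, Confidence intervals for low dimensional
parameters in high dimensional linear models, J. R. Stat. Soc. Ser. B 76 (2014)
217--242.

\end{thebibliography}

\end{document}
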